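# A logarithmic price of the horizon in multi-step conformal forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consecutive $h$-step-ahead forecast errors overlap. As a result, split conformal intervals calibrated on $N$ observations have conditional coverage errors of order at least $\sqrt{h/N}$, even for a Gaussian random walk. We show that dependence across horizons can remove almost all of this loss. For optimal forecasts whose error variance accumulates linearly, under a fourth-moment condition, the minimax error is of exact order $(1+\log h)/\sqrt N$. It is attained by split conformal prediction at a level corrected by a martingale transform of the forecast revisions. No model for the dynamics or the error distribution is fitted. The main inequality requires neither stationarity nor mixing, and also yields an online guarantee for nonstationary series. A safeguard preserves long-run coverage on arbitrary sequences.

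**Keywords:** Conformal prediction; Conditional coverage; Forecast revisions; Minimax rate; Overlapping forecast errors.

## 1 Introduction

A forecaster follows a time series $\{y_t\}_{t\ge1}$ and issues point forecasts for the next $h$ periods at every origin. Conformal methods turn past errors into prediction intervals with nominal miscoverage rate $\alpha$. At long horizons they are short of data, because neighbouring errors share most of their innovations and $N$ observations behave like $N/h$ independent ones.

Wang & Hyndman (2024) proposed using the dependence among optimal forecast errors at different horizons to improve these intervals. They proved long-run coverage for their method and assessed the benefit of the dependence empirically. This leaves open how much that benefit can be.

We determine it when the error variance grows linearly with the horizon, as it does for once-integrated series and for totals over a lead time. Accuracy is measured by the distance between conditional and nominal coverage. Write
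$$L=1+\log h.$$
There are three main results.

- **An inequality for overlapping errors.** Subtracting a suitable mean-zero combination of forecast revisions from each miscoverage indicator reduces the fluctuation of a sum of $T$ indicators from $O(\sqrt{hT})$ to $O(L\sqrt T)$ (Theorem 3.4).
- **Calibration methods.** The corrected indicators give a split conformal method with error $O(L/\sqrt N)$ (Theorem 3.5). They also give a quantile tracker whose average conditional miscoverage is within $O(L/\sqrt T)$ of $\alpha$ without stationarity (Theorem 3.7).
- **Matching lower bounds.** No method improves on $L/\sqrt N$, so the logarithm is necessary. Standard split, weighted and adaptive conformal prediction cannot improve on $\sqrt{h/N}$ (Theorem 4.1 and Proposition 4.2).

Thus an effective sample size of $N/h$ can be raised to $N/L^2$, and no further.

## 2 Related work

### 2.1 Conformal prediction for time series

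**Adaptive conformal prediction** (Gibbs & Candès 2021) and **conformal PID control** (Angelopoulos, Candès & Tibshirani 2023) control the realized frequency of misses on arbitrary sequences. Wang & Hyndman (2024) give multi-step versions of split, weighted and adaptive conformal prediction (MSCP, MWCP and MACP), and propose **autocorrelated multi-step conformal prediction** (AcMCP). El Halabi & Brandt (2026) also study delayed feedback. Controlling the realized frequency does not make individual intervals accurate, and Gui, Barber & Ma (2026) show that enforcing it tightly has a statistical cost.

For **split conformal prediction**, Oliveira et al. (2024) and Barber & Pananjady (2025) give guarantees under mixing. The latter bound the *marginal* coverage loss by $O(h/N)$ for stationary $(h-1)$-dependent scores. This averages over calibration samples, whereas we study the coverage delivered by the sample at hand.

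The closest works are He & Yang (2026) and Zhai, Cheng & Wu (2026). The first derives minimax calibration rates for scores formed from overlapping windows of a stationary mixing process, and shows that window length alone does not determine the rate. The second studies realized coverage under functional dependence. Our gain comes from an additional restriction: optimal forecasts of a fixed target form a martingale (Nordhaus 1987).

### 2.2 Martingale control variates

Subtracting a martingale to reduce variance is an established device in simulation (Henderson & Glynn 2002), constrained estimation (Müller, Schick & Wefelmeyer 2001) and option pricing (Potters, Bouchaud & Sestovic 2001). Our correction is the Gaussian delta hedge of a digital option. Gobet & Temam (2001) find a hedging error of order $h^{-1/4}$ for one such option. Combining that rate with the usual bound for overlap would give only $h^{1/4}\sqrt T$.

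We use Lindeberg's heat-equation argument, which Shafer & Vovk (2001) interpret as hedging. The normal approximation rate $L/\sqrt h$ in Proposition 3.2(b), and its sharpness, go back to Bolthausen (1982); see also El Machkouri & Ouchti (2007). Our lower bound adapts Bolthausen's idea of state-dependent skewness. The new results are the bound for sums of overlapping indicators, the calibration guarantees and the minimax rate.

## 3 Hedged multi-step conformal prediction

We first introduce the setup and establish the properties of forecast errors that we need. We then define the methods and prove their coverage guarantees.

### 3.1 Setup

Let $\mathcal F_t$ be the information available at time $t$. The forecast $\hat y_{s|t}$ of $y_s$ is $\mathcal F_t$-measurable, and $\hat y_{s|s}=y_s$. Fix $h$ and index quantities by the target time $s$. Define the error, the revisions and the partial errors by
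$$e_s=y_s-\hat y_{s|s-h},\qquad d_{s,j}=\hat y_{s|s-j+1}-\hat y_{s|s-j},\qquad X_{s,j}=\hat y_{s|s-j}-\hat y_{s|s-h}.$$
Then $X_{s,h}=0$, $X_{s,j-1}=X_{s,j}+d_{s,j}$ and $X_{s,0}=e_s$. Revisions are differences between errors at adjacent horizons, so they require no data beyond the usual table of multi-step errors. Put $V_{s,j}=\operatorname{Var}(y_s\mid\mathcal F_{s-j})$.

**Assumption A.** There are $\sigma>0$ and $K\ge3$ such that, almost surely, for all $s$ and $1\le j\le h$:

- (A1) $\mathbb E(d_{s,j}\mid\mathcal F_{s-j})=0$;
- (A2) $\mathbb E(d_{s,j}^4\mid\mathcal F_{s-j})\le K\sigma^4$;
- (A3) $V_{s,j}\ge\sigma^2/K$ and $|V_{s,j}-j\sigma^2|\le K\sigma^2$.

Condition (A1) is optimality under squared loss. Condition (A3) says that variance accumulates linearly and that volatility shocks have a bounded total effect. The shapes of the conditional distributions may depend on time and on the whole past. In each of the following examples, with optimal forecasts, $K$ does not depend on $h$.

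1. *ARIMA$(p,1,q)$ models* whose innovations are martingale differences with constant conditional variance and bounded conditional fourth moment. Here $d_{s,j}=\psi_{j-1}\epsilon_{s-j+1}$, and $\psi_j$ converges geometrically to a nonzero limit.
2. *Heteroskedastic random walks* whose martingale increments have conditional variances bounded below and conditional fourth moments bounded above, and for which $\sum_{k\ge1}|\mathbb E(\epsilon_{t+k}^2\mid\mathcal F_t)-\sigma^2|$ is uniformly bounded.
3. *Nonlinear autoregressions in differences*, $\Delta y_t=f(\Delta y_{t-1},\dots,\Delta y_{t-p})+\epsilon_t$, with bounded $f$ and positive long-run variance. The noise is i.i.d. and centred, with a positive continuous density and finite fourth moment. The state chain satisfies Doeblin's condition. Each revision is therefore an innovation plus a bounded term that converges geometrically in $j$, and geometric ergodicity gives (A3).

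**Prediction intervals.** Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. A *threshold* $q_s$ is an $\mathcal F_{s-h}$-measurable variable. It gives the interval $(-\infty,\hat y_{s|s-h}+q_s]$, with
$$\mathrm{err}_s=\mathbb 1\{e_s>q_s\},\qquad \pi_s=\mathbb P(e_s>q_s\mid\mathcal F_{s-h}).$$
Two-sided intervals follow by treating $e_s$ and $-e_s$ separately at level $\alpha/2$.

Throughout, $c$ and $C$ denote positive constants depending only on $K$ and $\alpha$. By scaling, we take $\sigma=1$ in Section 3.2 and in the proofs of the upper bounds.

### 3.2 Properties of multi-step forecast errors

Assumption A is in force in this subsection, and thresholds are finite. It implies, for $j\ge1$,
$$cj\le V_{s,j}\le Cj,\qquad |V_{s,j-1}-V_{s,j}|\le C,\qquad \mathbb E(d_{s,j}^2+V_{s,j-1}-V_{s,j}\mid\mathcal F_{s-j})=0.\tag{1}$$
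Define
$$u(x,v)=\Phi(x/\sqrt v),\qquad \kappa(x,v)=u_x(x,v)=\frac{\phi(x/\sqrt v)}{\sqrt v},\qquad k_j(x)=(j+x^2)^{-3/2},$$
with $u(x,0)=\mathbb 1\{x>0\}$. The following expansion is proved in Appendix A.1.

**Lemma 3.1.** *Let $v>0$ and $v+b\ge0$. Set $\rho=(x^2+v)^{1/2}$ and $\delta=|a|+|b|^{1/2}$. For $f\in\{u,\kappa\}$, write*
$$f(x+a,v+b)=f(x,v)+f_x(x,v)a+\tfrac12f_{xx}(x,v)(a^2+b)+R_f.$$
*Then $|u_{xx}(x,v)|\le C\rho^{-2}$ and*
$$|R_u|\le C\min\{(\delta/\rho)^2,(\delta/\rho)^3\},\qquad |R_\kappa|\le C\min(v,v+b)^{-1/2}(\delta/\rho)^3,$$
*where the last bound requires $v+b>0$.*

**Proposition 3.2** (Partial errors rarely lie near the threshold)**.** *For every threshold $q_s$, the following hold almost surely.*

*(a) $\mathbb E\{k_j(X_{s,j}-q_s)\mid\mathcal F_{s-i}\}\le C/(j\sqrt i)$ for $1\le j\le i\le h$.*

*(b) $|\mathbb P(e_s\le q_s\mid\mathcal F_{s-h})-\Phi(q_s/\sqrt h)|\le CL/\sqrt h$.*

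*(c) For some $C_1=C_1(K,\alpha)$,*
$$\mathbb P(e_s\le z\sqrt h-C_1L\mid\mathcal F_{s-h})\le1-\alpha\le\mathbb P(e_s\le z\sqrt h+C_1L\mid\mathcal F_{s-h}).$$

*Proof.* Suppress $s$ and write $x_j=X_j-q$. Fix $i$ and put
$$M_l=\sup_{y\in\mathbb R}\big\|\mathbb E\{\kappa(x_l-y,V_l)\mid\mathcal F_{s-i}\}\big\|_\infty,\qquad 1\le l\le i.$$
If $|x-y'|\le\sqrt l$, then $k_l(y')\ge ck_l(x)$ and $\kappa(x-y',V_l)\ge c/\sqrt l$. Hence $k_l(x)\le C\int k_l(y')\kappa(x-y',V_l)\,dy'$. Since $\int k_l=2/l$, for every $y$ we have
$$\mathbb E\{k_l(x_l-y)\mid\mathcal F_{s-i}\}\le CM_l/l.\tag{2}$$

Apply Lemma 3.1 to $\kappa$ with $a=d_l$ and $b=V_{l-1}-V_l$, for $l\ge2$. By (A1) and (1), both derivative terms have conditional mean zero. By (A2), the remainder has conditional mean at most $Cl^{-1/2}k_l(x_l-y)$. Telescoping from $i$ to $j$ and using (2) gives
$$M_j\le Ci^{-1/2}+C\sum_{l=j+1}^il^{-3/2}M_l.$$
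The discrete Grönwall inequality yields $M_j\le Ci^{-1/2}\prod_{l\ge1}(1+Cl^{-3/2})\le Ci^{-1/2}$. Together with (2), this proves (a).

Next, define
$$R_j=u(x_{j-1},V_{j-1})-u(x_j,V_j)-\kappa(x_j,V_j)d_j,\qquad a_j=\mathbb E(R_j\mid\mathcal F_{s-j}).$$
Lemma 3.1, (A2) and (1) give
$$\|R_j\|_2\le C/j,\qquad |a_j|\le Ck_j(x_j).\tag{3}$$
Since $V_0=0$, telescoping gives
$$\mathbb 1\{e>q\}=u(-q,V_h)+\sum_{j=1}^h\kappa(x_j,V_j)d_j+\sum_{j=1}^hR_j.\tag{4}$$
Condition on $\mathcal F_{s-h}$. The first sum has mean zero. By (3) and (a), the mean of the second is at most $CL/\sqrt h$ in absolute value. Also, $|u(-q,V_h)-u(-q,h)|\le C/h$. This proves (b).

Choose $C'$ so that $C'\min_{|y-z|\le1}\phi(y)$ exceeds the constant in (b). Then (c) holds with $C_1=C'$ whenever $C'L\le\sqrt h$. For the finitely many remaining $h$, increase $C_1$ and apply Chebyshev's inequality. □

Equation (4) suggests subtracting its first sum from the indicator. For a working scale $\tau>0$, define the observable **hedge**
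$$G_s(q,\tau)=\sum_{j=1}^h\kappa(X_{s,j}-q,\tau^2j)\,d_{s,j}.\tag{5}$$

For variables $W_s$ indexed by $T$ consecutive targets, write $\|W\|_*=\big\|\max_t|\sum_{s\le t}W_s|\big\|_2$. If, for a fixed $j$, each $W_s$ is $\mathcal F_{s-j+1}$-measurable and has mean zero given $\mathcal F_{s-j}$, Doob's inequality gives
$$\|W\|_*\le2\sqrt T\max_s\|W_s\|_2.\tag{6}$$

**Proposition 3.3** (Stability of the hedge)**.** *Let $q_s,q'_s$ be thresholds, and let $\tau_s\in[c,C]$ be $\mathcal F_{s-h}$-measurable. Then*
$$\|G(q,\tau)-G(q,1)\|_*\le C\sqrt{hT}\max_s\|\tau_s-1\|_2,$$
$$\|G(q,1)-G(q',1)\|_*\le C\sqrt T\min\Big\{\sqrt h,\ \max_s\|q_s-q'_s\|_2\Big\}.$$

*Proof.* Apply (6) for each $j$ and sum over $j$. The first claim follows from $|\kappa(x,\tau^2j)-\kappa(x,j)|\le C|\tau-1|j^{-1/2}$. The bound $C\sqrt{hT}$ in the second follows from $\kappa(x,j)\le j^{-1/2}$.

Finally, $\kappa_x(x,j)^2\le Cj^{-1/2}k_j(x)$. Integrate along the segment from $q_s$ to $q'_s$. Jensen's inequality and Proposition 3.2(a) give
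$$\|\kappa(X_{s,j}-q_s,j)-\kappa(X_{s,j}-q'_s,j)\|_2\le Cj^{-3/4}h^{-1/4}\|q_s-q'_s\|_2.$$
The coefficients $j^{-3/4}h^{-1/4}$ sum to at most $4$. □

We can now prove the main inequality.

**Theorem 3.4** (Hedged miscoverage counts)**.** *Let $|\log\tau|\le K/\sqrt h$. For any thresholds $q_s$ and any $T\ge1$ consecutive targets,*
$$\|\mathrm{err}-G(q,\tau)-\pi\|_*\le CL\sqrt T.$$

*Proof.* By Proposition 3.3, we may take $\tau=1$. Since $|\kappa(x,V_{s,j})-\kappa(x,j)|\le Cj^{-3/2}$, (6) lets us replace $G_s$ by the first sum in (4), at a cost of $C\sqrt T$. What remains is
$$\sum_{j=1}^h(R_{s,j}-a_{s,j})+B_s,\qquad B_s=\sum_{j=1}^h\{a_{s,j}-\mathbb E(a_{s,j}\mid\mathcal F_{s-h})\}.$$
By (3) and (6), the first term contributes at most $C\sqrt T\sum_jj^{-1}\le CL\sqrt T$.

To bound $B$, take a block $I$ of at most $h$ consecutive targets. Put $A_{s,j}=k_j(X_{s,j}-q_s)$, which is $\mathcal F_{s-j}$-measurable. For $m\ge0$, Proposition 3.2(a) gives
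$$\mathbb E(A_{s+m,j}\mid\mathcal F_{s-j})\le\frac{C}{j\sqrt{\min(j+m,h)}}.$$
When $j+m>h$, this follows by conditioning first on $\mathcal F_{s+m-h}$. The sum of these bounds over $0\le m<h$ is at most $C\sqrt h/j$. Therefore
$$\mathbb E\Big(\sum_{s\in I}A_{s,j}\Big)^2\le\frac{C\sqrt h}{j}\sum_{s\in I}\mathbb EA_{s,j}\le\frac{C|I|}{j^2}.$$
The centring term in $B_s$ is at most $CL/\sqrt h$ in absolute value. By (3), Minkowski's inequality and $|I|\le h$, the variable $H_I=\sum_{s\in I}|B_s|$ satisfies
$$\|H_I\|_2\le CL\sqrt{|I|}.$$

Partition the targets into blocks of length $h$, with the last possibly shorter. Each $B_s$ is $\mathcal F_s$-measurable and has mean zero given $\mathcal F_{s-h}$. The even block sums thus form a martingale difference sequence, as do the odd ones. An unfinished block contributes at most $\max_IH_I$. Doob's inequality now gives
$$\|B\|_*\le C\Big(\sum_I\mathbb EH_I^2\Big)^{1/2}\le CL\sqrt T.\qquad\square$$

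*Remark.* For a Gaussian random walk with $q_s=z\sqrt h$ and $T\ge h$, the uncorrected count has standard deviation of order $\sqrt{hT}$. Theorem 3.4 allows arbitrary thresholds, so it also gives a more accurate estimate of the average conditional miscoverage of any other method.

### 3.3 The HMCP method

**Hedged multi-step conformal prediction** (HMCP) uses a window length $n\ge h$. At origin $t$, it proceeds as follows.

1. *Pilot.* Using the targets $I_0=\{t-2n-h+1,\dots,t-n-h\}$, compute
$$\hat\sigma^2=\frac1{nh}\sum_{s\in I_0}\sum_{j=1}^hd_{s,j}^2,\qquad q_0=\hat\sigma z\sqrt h.$$
If $\hat\sigma=0$, return $\hat q=0$.
2. *Level correction.* Using the targets $I=\{t-n+1,\dots,t\}$, compute
$$\hat\alpha=\alpha+\frac1n\sum_{s\in I}G_s(q_0,\hat\sigma).$$
3. *Quantile estimation.* Set
$$\tilde q=\inf\Big\{q:\frac1n\sum_{s\in I}\mathbb 1\{e_s>q\}\le\hat\alpha\Big\}\in[-\infty,\infty].$$
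4. *Clipping.* Return the point $\hat q$ of $[q_0-\hat\sigma w,\ q_0+\hat\sigma w]$ nearest to $\tilde q$, where $w=L\sqrt{n/h}$.

The method uses $2n+2h$ periods and needs neither $K$ nor $\sigma$. When the revisions in the calibration window happen to run upwards, the window contains too many large errors. Optimality identifies this as sampling noise, and step 2 raises the tolerated number of exceedances to offset it. The Gaussian formula only supplies weights: the hedge has mean zero whatever the error distribution.

### 3.4 Coverage guarantees

Call the errors *pivotal* if each $e_s$ is independent of $\mathcal F_{s-h}$ and they have a common continuous distribution function $F$. This is the multi-step counterpart of i.i.d. scores. It holds in the first example of Section 3.1 with i.i.d. continuous innovations. For pivotal errors, $F(\hat q)$ is exactly the coverage of $y_{t+h}$ conditional on $\mathcal F_t$. The next result also allows departures from this condition.

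**Theorem 3.5.** *Suppose Assumption A holds and $n\ge h$. For any continuous distribution function $F$, let*
$$D=\sup_q\Big\|\frac1n\sum_{s\in I}\mathbb P(e_s\le q\mid\mathcal F_{s-h})-F(q)\Big\|_2.$$
*Then $\mathbb E|F(\hat q)-(1-\alpha)|\le C(L/\sqrt n+D)$. In particular, pivotal errors have $D=0$, and*
$$\mathbb E\big|\mathbb P(y_{t+h}\le\hat y_{t+h|t}+\hat q\mid\mathcal F_t)-(1-\alpha)\big|\le\frac{C(1+\log h)}{\sqrt n}.$$

*Proof.* Write $r=L/\sqrt n+D$ and $\mathcal E(q)=|F(q)-(1-\alpha)|$. Proposition 3.2(b) gives
$$\sup_q|F(q)-\Phi(q/\sqrt h)|\le CL/\sqrt h+D.\tag{7}$$

*The pilot.* We have
$$\sum_{j=1}^hd_{s,j}^2=V_{s,h}+\sum_{j=1}^h(d_{s,j}^2+V_{s,j-1}-V_{s,j}).$$
Let $\nu$ be the distance between $\hat\sigma^2$ and the average of $V_{s,h}/h$ over $I_0$. By (1) and (6), $\|\nu\|_2\le C/\sqrt n$. Hence $\hat\sigma\in[c,C]$ outside an event of probability at most $C/n$. Redefine $\hat\sigma=1$ on that event, which changes the risk by at most $C/n$. Now $|\hat\sigma-1|\le K/h+\nu$, so $\sqrt h\,\|\hat\sigma-1\|_2\le C$. Moreover, $\hat\sigma$ is $\mathcal F_{s-h}$-measurable for all $s\in I$.

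*The unclipped quantile.* For deterministic $q$, put
$$\xi(q)=\frac1n\sum_{s\in I}\big[\mathbb 1\{e_s>q\}-G_s(q_0,\hat\sigma)\big]-\{1-F(q)\}.$$
Apply Theorem 3.4 with hedge $G_s(q,1)$. Then use Proposition 3.3 to move its arguments successively to $(z\sqrt h,1)$, $(q_0,1)$ and $(q_0,\hat\sigma)$. This gives
$$\|\xi(q)\|_2\le Cr+C\sqrt{h/n}\,\min\{1,|q/\sqrt h-z|\}.$$
Since $\min(1,|y-z|)\le C|\Phi(y)-\Phi(z)|$, (7) implies
$$\|\xi(q)\|_2\le C\{r+\mathcal E(q)\sqrt{h/n}\}.$$

If $F(\tilde q)>1-\alpha+\varepsilon$, take a fixed $q$ with $F(q)=1-\alpha+\varepsilon$. Then $\tilde q>q$, and so $\xi(q)>\varepsilon$. Likewise, $F(\tilde q)<1-\alpha-\varepsilon$ forces $\xi(q)\le-\varepsilon$ at a fixed $q$ with $F(q)=1-\alpha-\varepsilon$. Chebyshev's inequality yields
$$\mathbb P\{\mathcal E(\tilde q)>\varepsilon\}\le C(r^2/\varepsilon^2+h/n).\tag{8}$$

*Clipping.* Let $q_\pm=q_0\pm\hat\sigma w$. We claim that
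$$F(q_+)\ge1-\alpha-C(r+\nu),\qquad F(q_-)\le1-\alpha+C(r+\nu).\tag{9}$$
If $q_+\ge z\sqrt h+C_1L$, the first inequality follows from Proposition 3.2(c). Otherwise, the bound $|q_0-z\sqrt h|\le C(1+\nu\sqrt h)$ shows that $w\le C(L+\nu\sqrt h)$. In that case $L/\sqrt h=w/\sqrt n\le C(r+\nu)$, and the inequality follows from $q_+\ge q_0$ and (7). The second inequality is symmetric.

By monotonicity and (9), $\mathcal E(\hat q)\le\mathcal E(\tilde q)+C(r+\nu)$. By (7) and $w\ge L$, every $q\in[q_-,q_+]$ also satisfies $\mathcal E(q)\le C(w/\sqrt h+\nu)+D$. Taking the smaller of these bounds and integrating (8), we obtain
$$\mathbb E\,\mathcal E(\hat q)\le Cr+\int_0^{Cw/\sqrt h}\min\Big\{1,\frac{Cr^2}{\varepsilon^2}+\frac{Ch}{n}\Big\}\,d\varepsilon\le Cr+\frac{Cw\sqrt h}{n}\le Cr.\qquad\square$$

*Remark.* In the stationary version of the third example in Section 3.1, let $F$ be the marginal distribution of $e_s$. Then $D\le C/\sqrt n$, with $C$ depending on the model but not on $h$, because $D$ concerns an average of a bounded function of a uniformly ergodic chain. Here $F(\hat q)$ is the coverage of an independent copy of the error, given the calibration data.

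Long-run coverage can be retained when the assumptions fail. We use the saturation argument of Angelopoulos, Candès & Tibshirani (2023) and Wang & Hyndman (2024, Proposition 3.3).

Let $\hat q_t$ be the HMCP output at origin $t\ge4h$ with $n=\lfloor t/2\rfloor-h$, and let $\hat q_t=0$ earlier. For $\lambda>0$, put
$$E_t=\sum_{s=h+1}^t(\mathrm{err}_s-\alpha),\qquad g(t)=\lambda\sqrt{ht}\,(1+\log t)^2.$$
The *safeguarded* threshold $q_{t+h}$ is $+\infty$ if $E_t\ge g(t)$, is $-\infty$ if $E_t\le-g(t)$, and is $\hat q_t$ otherwise.

**Corollary 3.6.** *For every sequence of observations and forecasts, the safeguarded method satisfies $|E_T|\le g(T)+h$, and hence has long-run coverage $1-\alpha$. Under Assumption A with pivotal errors, $\mathbb E|F(\hat q_t)-(1-\alpha)|\le CL/\sqrt t$ for $t\ge4h$, and with probability at least $1-C/\lambda$ the safeguard never acts.*

*Proof.* Let $t_0\le T$ be the last time with $E_{t_0}<g(t_0)$. Among the later targets up to $T$, only $t_0+1,\dots,t_0+h$ can be missed. Thus $E_T\le g(T)+h$, and the lower bound is symmetric. The rate follows from Theorem 3.5, since $n\ge t/5$.

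For the last claim, consider the method without the safeguard. Splitting the targets into residue classes modulo $h$ and applying Doob's inequality gives $\|\mathrm{err}-\pi\|_*\le\sqrt{hT}$. Also,
$$\mathbb E\sum_{s=h+1}^T|\pi_s-\alpha|\le\min(T,4h)+CL\sqrt T\le C\sqrt{hT}.$$
By Markov's inequality, the probability that $|E_t|\ge g(t)$ for some $t\in[2^m,2^{m+1})$ is at most $C/\{\lambda(1+m)^2\}$. Summing over $m\ge0$ completes the proof. □

For nonstationary errors there may be no fixed distribution to estimate. We then put the hedge inside the feedback loop. **Hedged quantile tracking** uses
$$q_{t+h}=\tau z\sqrt h+\eta S_t,\qquad S_t=\sum_{s=h+1}^t\{\mathrm{err}_s-G_s(q_s,\tau)-\alpha\}.\tag{10}$$

**Theorem 3.7.** *Suppose Assumption A holds, $|\log(\tau/\sigma)|\le K/\sqrt h$, and $0<\eta\le c_0\sigma/\sqrt h$, where $c_0=c_0(K,\alpha)>0$ is sufficiently small. Then (10) satisfies*
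$$\Big\|\frac1T\sum_{s=h+1}^{h+T}\pi_s-\alpha\Big\|_2\le CL\Big(\frac1{\sqrt T}+\frac{\sigma}{\eta T}\Big).$$
*For $\eta=c_0\sigma/\sqrt h$ and $T\ge h$, the bound is $CL/\sqrt T$.*

*Proof.* Let $Z_t=\sum_{s=h+1}^t\{\mathrm{err}_s-G_s(q_s,\tau)-\pi_s\}$. Write $Z^*$ and $S^*$ for the maxima of $|Z_t|$ and $|S_t|$ over $t\le h+T$. Since $|\tau-1|\sqrt h\le C$, Proposition 3.2(b) gives $|\pi_s-\alpha|\le C(L+\eta S^*)/\sqrt h$. By part (c), there is a constant $C_2$ such that $S_t>C_2L/\eta$ implies $\pi_{t+h}\le\alpha$.

Suppose $S_t>C_2L/\eta$, and let $t_0<t$ be the last time at which this inequality fails. Among the targets in $(t_0,t]$, only the first $h$ can have $\pi_s>\alpha$. This observation and its counterpart for negative $S_t$ give
$$S^*\le C_2L/\eta+2Z^*+C\sqrt h\,(L+\eta S^*).$$
Choose $c_0$ so that $C\eta\sqrt h\le1/2$. Then $S^*\le CL/\eta+4Z^*$. Since $|\sum_s(\pi_s-\alpha)|\le S^*+Z^*$, Theorem 3.4 finishes the proof. □

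## 4 Lower bounds

Let $\mathcal P_h(K)$ be the class of series and forecasts that satisfy Assumption A for some $\sigma$ and have pivotal errors. Define
$$\mathcal R(N,h)=\inf_{\hat q}\ \sup_{\mathcal P_h(K)}\ \mathbb E|F(\hat q)-(1-\alpha)|.$$
The infimum is over all rules, possibly randomized, that use the observations and the forecasts at horizons $1,\dots,h$ from times $1,\dots,N$.

**Theorem 4.1** (The price of the horizon)**.** *For all $h\ge1$ and $N\ge4h$,*
$$c\,\frac{1+\log h}{\sqrt N}\le\mathcal R(N,h)\le C\,\frac{1+\log h}{\sqrt N}.$$

The upper bound is Theorem 3.5 with $n=\lfloor N/2\rfloor-h$. The lower bound is proved in Appendix A.2.

Call a rule based on the $h$-step errors *shift-equivariant* if adding a constant to all those errors adds the same constant to its threshold. MSCP, MWCP and MACP with signed errors have this property, for any choice of window, weights and step size.

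**Proposition 4.2.** *Let $h\ge2$ and $N\ge4h$. The risk $\mathbb E|F(\hat q)-(1-\alpha)|$ is at least $c\sqrt{h/N}$ in each of the following cases:*

*(a) for every shift-equivariant rule, on the standard Gaussian random walk with optimal forecasts;*

*(b) for every rule, on some pivotal process satisfying (A2) and (A3) with $K=5$;*

*(c) for every rule, on some pivotal process satisfying (A1) and (A2) with $K=12$, $\sigma=1$ and $j\le V_{s,j}\le2j$.*

The proof is in Appendix A.3. Part (a) separates HMCP from the standard methods on a single familiar process. Parts (b) and (c) show that neither optimality nor the restriction on volatility can be dropped.

## 5 Discussion

The dependence among optimal forecast errors cannot improve the point forecasts. Under Assumption A, however, it reduces the price of the horizon in calibration from $\sqrt h$ to $1+\log h$.

The gain relies on the quality of the point forecasts. Revisions with conditional bias at most $\beta\tau$ can give the hedge a mean of order $\beta\sqrt h$. The method is therefore suited to forecasts whose bias is much smaller than the calibration window could detect. The rates proved here assume exact optimality. Otherwise, the long-run guarantee in Corollary 3.6 still applies.

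The improvement concerns conditional coverage. When $h$ is much smaller than $\sqrt N$, MSCP can have the smaller marginal coverage error. We have not treated nonlinear growth of the error variance, optimized the constants, or evaluated the methods empirically.

## Appendix A Proofs

### A.1 Proof of Lemma 3.1

For $m+2l\ge1$, the derivative $\partial_x^m\partial_v^lu$ equals $v^{-(m+2l)/2}\phi(x/\sqrt v)$ times a polynomial in $x/\sqrt v$. Hence
$$|\partial_x^m\partial_v^lu|\le C_{m,l}\,\rho^{-m-2l}.$$
The function $u$ is smooth up to $v=0$ away from the origin. Both $u$ and $\kappa$ solve $f_v=f_{xx}/2$.

Suppose $\delta\le\rho/4$. Every point $(x',v')$ on the segment from $(x,v)$ to $(x+a,v+b)$ then satisfies $(x'^2+v')^{1/2}\ge3\rho/4$. Expand to second order along this segment, with a third-order remainder. Apart from $f$, $f_xa$, $f_vb$ and $f_{xx}a^2/2$, every term contains $a^mb^l$ with $m+2l\ge3$. Thus $|R_u|\le C(\delta/\rho)^3$ and $|R_\kappa|\le C\rho^{-1}(\delta/\rho)^3$.

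If $\delta>\rho/4$, bound each term separately, using $0\le u\le1$ and $\kappa(\cdot,v)\le v^{-1/2}$. This gives $|R_u|\le C(\delta/\rho)^2$ and $|R_\kappa|\le C\min(v,v+b)^{-1/2}(\delta/\rho)^2$. The stated bounds follow in both cases. □

### A.2 Proof of the lower bound in Theorem 4.1

We use Le Cam's two-point argument. Suppose the data distributions of two models are within total variation distance $1/2$, and that for some $q$,
$$F_1(q)\ge1-\alpha+\Delta,\qquad F_2(q)\le1-\alpha-\Delta.\tag{11}$$
Since $\mathbb P_1(\hat q\ge q)+\mathbb P_2(\hat q<q)\ge1/2$, every rule has risk at least $\Delta/4$ in one of the models.

Gaussian random walks with innovation standard deviations $1\pm c/\sqrt N$ satisfy these conditions with $q=z\sqrt h$ and $\Delta\ge c/\sqrt N$. This settles the result for bounded $h$, so we may assume that $h$ is large.

**Construction.** Let
$$\omega(x)=\tfrac16\big(e^{1/2}\sin x-\tfrac12e^2\sin2x\big).$$
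This function is odd and $|\omega|<1$. For standard normal $Z$, we have $\mathbb E\{Z\omega(Z)\}=0$ and $\mathbb E\{Z^3\omega(Z)\}=1/2$. The densities $\phi(1\pm\omega)$ therefore have mean $0$, variance $1$ and fourth moment $3$.

Fix $q$ with $|q/\sqrt h-z|\le1$, and let $m=\lfloor h/2\rfloor$. Divide the targets into consecutive blocks of length $m$. Give each block an independent hidden sign $\zeta$, equal to $+1$ with probability $\theta$.

For each target, set $\hat y_{s|s-h}=0$ and generate $d_{s,h},\dots,d_{s,1}$ in order, using independent randomness for different targets. Given the sign and the earlier revisions, $d_{s,j}$ has density $\phi(1+\zeta\chi_{s,j}\omega)$, where
$$\chi_{s,j}=\mathbb 1\big\{\sqrt h\le j\le m,\ |X_{s,j}-q|\le\tfrac12\sqrt{j-1}\big\}.$$
Announce $d_{s,j}$ at time $s-j+1$, and let $\mathcal F_t$ be generated by the revisions announced by time $t$. Assumption A holds with $\sigma=1$, $K=3$ and $V_{s,j}=j$.

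The sign of the block containing $s$ affects only revisions announced at or after time $s-2m+2$, which is later than $s-h$. Hence $e_s$ is independent of $\mathcal F_{s-h}$. Its distribution function is $\theta F_++(1-\theta)F_-$, where $F_\pm$ are the continuous distribution functions given $\zeta=\pm1$. Thus the process belongs to $\mathcal P_h(K)$.

**Separation.** Condition on the sign, suppress $s$, and put $U_j=u(X_j-q,j)$. Since $\mathbb Eu(x+Z,j-1)=u(x,j)$, the conditional mean of $U_{j-1}-U_j$ is
$$\zeta\chi_j\int u(X_j-q+x,j-1)\,\omega(x)\phi(x)\,dx.$$
When $\chi_j=1$, Taylor's theorem shows that the integral equals
$$\tfrac1{12}u_{xxx}(X_j-q,j-1)+O(j^{-2})\le-cj^{-3/2}.$$
Here we used $j\ge\sqrt h$ and $u_{xxx}(x,v)=v^{-3/2}(x^2/v-1)\phi(x/\sqrt v)$.

Apply Proposition 3.2(b) to the first $h-j$ revisions, whose sum is $X_j$. For either sign and $\sqrt h\le j\le m$, it gives
$$\mathbb P(\chi_j=1\mid\zeta)\ge c\sqrt{j/h}-CL/\sqrt h\ge c\sqrt{j/h}.$$
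Now $U_0=\mathbb 1\{e>q\}$, and $U_h$ does not depend on the sign. Telescoping gives
$$F_+(q)-F_-(q)\ge\frac c{\sqrt h}\sum_{\sqrt h\le j\le m}\frac1j\ge\frac{cL}{\sqrt h}.\tag{12}$$

**Choice of the two models.** The distributions $F_\pm$ depend on the construction parameter $q$. The average $\{F_+(q)+F_-(q)\}/2$ is continuous in $q$, by dominated convergence against the Gaussian product measure. By Proposition 3.2(b), it is below $1-\alpha$ at $q=(z-1)\sqrt h$ and above $1-\alpha$ at $q=(z+1)\sqrt h$. Choose $q$ so that it equals $1-\alpha$.

Take $\theta=1/2\pm c\sqrt{h/N}$. The data involve at most $CN/h$ signs, and their distribution given the signs does not depend on $\theta$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. By (12), condition (11) holds with
$$\Delta\ge c\sqrt{h/N}\cdot L/\sqrt h=cL/\sqrt N.\qquad\square$$

### A.3 Proof of Proposition 4.2

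Take Gaussian random walks with unit innovation variance, drifts $\mu=\pm1/(2\sqrt N)$ and forecasts $\hat y_{s|t}=y_t$. Their Kullback–Leibler divergence over $N$ periods is $1/2$, so their total variation distance is at most $1/2$. Their errors are pivotal with distributions $\mathcal N(h\mu,h)$. Condition (11) holds at $q=z\sqrt h$ with $\Delta\ge c\sqrt{h/N}$, which proves (b). A shift-equivariant rule has the same risk for every drift, including zero. This proves (a).

For (c), use the blocks and signs of Appendix A.2 with conditionally independent centred Gaussian revisions. Give $d_{s,j}$ variance $2$ if $j\le m$ and $\zeta=-1$, and variance $1$ otherwise. The errors are pivotal as before, and $F_+$ and $F_-$ are the distribution functions of $\mathcal N(0,h)$ and $\mathcal N(0,h+m)$. Since $m\ge h/3$ and $z>0$, they differ by at least $c$ at the $(1-\alpha)$-quantile of their equal mixture. Taking $\theta=1/2\pm c\sqrt{h/N}$ gives (11) with $\Delta\ge c\sqrt{h/N}$. □
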